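# Conditional inference in *cis*-Mendelian randomization with $r$ genetic factors: $r+1$ reference individuals are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patel, Gill, Newcombe and Burgess derived the limiting null distributions of identification-robust tests that use $r$ estimated genetic factors as instruments, taking the covariance of the summary statistics as known. We treat the genetic correlations as unknown and observed only through a reference panel. First, we give a finite-sample version of their theorem that needs no factor model. Secondly, we show that under the conditions of their theorem the power of the factor-based tests tends to their level, although the effect can be tested at the rate $n^{-1/2}$. With a normal panel, a $t$-test that is exact for every correlation matrix attains this rate using $r+1$ reference individuals. With $r$ individuals, no test valid for every correlation matrix improves on $n^{-1/4}$. Thirdly, for genotypes with bounded kurtosis and arbitrary correlations, we construct a test that matches a minimax rate-optimal test based on the true correlations.

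**Keywords:** *cis*-Mendelian randomization, approximate factor models, weak instruments, reference panels

## 1 Introduction

In *cis*-Mendelian randomization (*cis*-MR), variants from one gene region serve as instruments for an exposure such as a protein level. The variants are numerous, highly correlated and individually weak. Their correlation matrix is rarely published with the association estimates. It is usually taken from a reference panel, which may contain fewer individuals than there are variants.

Patel, Gill, Newcombe and Burgess (2020; henceforth PGNB) reduce the $p$ variants to $r$ estimated factors. Their Theorem 2 shows that the resulting versions of the Anderson and Rubin (1949), Kleibergen (2002) and Moreira (2003) statistics keep their usual limiting null distributions. The theorem assumes a fixed number of strong factors, $p$ of the same order as the sample size $n$, and known covariance matrices. It does not address power.

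Factor instruments also appear in Bai and Ng (2010) and Kapetanios, Khalaf and Marcellino (2016). Mikusheva and Sun (2022) and Dovì, Kock and Mavroeidis (2024) allow very many weak instruments, using individual-level data. For summary data, Wang and Kang (2022) give robust tests with known correlations. Wang, Zhang and Lin (2024) allow many correlated variants and a reference panel, and assume a covariance estimator that is consistent in operator norm for their standard errors. Gkatzionis, Burgess and Newcombe (2023) study small panels by simulation. We know of no earlier result that determines how large the panel must be.

We obtain three results.

1. With unknown correlations, recalibrated versions of PGNB's three tests are valid whenever $r$ is small relative to the panel. Neither a factor model nor a restriction on $p$ is needed (Theorem 1).
2. In the regime of PGNB's theorem, their tests have asymptotically trivial power (Proposition 1). Our main result is that $r+1$ normally distributed reference individuals are necessary and sufficient for testing at the rate $n^{-1/2}$ in that regime (Theorem 2).
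3. For non-normal genotypes, a panel of size proportional to $r$ still gives this rate. This follows from a finite-sample optimality result that holds for every correlation matrix (Theorem 3).

Several ingredients are borrowed. Exact tests based on a pooled sum-of-products matrix go back to Läuter (1996), and adjusting a regression for leading principal components is standard in genetics (Price et al., 2006). Multiplying two independent half-samples to suppress high-dimensional noise is the idea behind the cross-data-matrix method of Yata and Aoshima (2010). Lemma 1 uses a truncation argument of the kind in Koltchinskii and Mendelson (2015). Theorem 3(iv) uses the random-sign method of Ingster and Suslina (2003).

We write $\|v\|_A=(v'Av)^{1/2}$, and $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The level $\alpha\in(0,1)$ is fixed, and $C$ denotes a constant that depends at most on $\alpha$. All proofs are in the Supplementary Material.

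## 2 Summary data, reference panel and factor structure

### 2.1 Two-sample summary data

Let $\theta$ be the causal effect. We test $\mathcal H_0:\theta=\theta_0$.

**Assumption 1** (summary data). *The estimates $\hat\beta_X\sim N(\beta_X,\sigma_X^2\rho)$ and $\hat\beta_Y\sim N(\theta\beta_X,\sigma_Y^2\rho)$ are independent. The scalars $\sigma_X,\sigma_Y>0$ are known. The $p\times p$ correlation matrix $\rho$ is unknown and may be singular, and $\beta_X$ lies in its range.*

This is the covariance structure that PGNB derive in their supplement, written for standardised variants. Define angles in $(-\pi/2,\pi/2)$ by $\tan\phi=\theta\sigma_X/\sigma_Y$ and $\tan\phi_0=\theta_0\sigma_X/\sigma_Y$, and set
$$S=\cos\phi_0\frac{\hat\beta_Y}{\sigma_Y}-\sin\phi_0\frac{\hat\beta_X}{\sigma_X},\qquad T=\cos\phi_0\frac{\hat\beta_X}{\sigma_X}+\sin\phi_0\frac{\hat\beta_Y}{\sigma_Y}.$$
With $\delta=\phi-\phi_0$ and $\mu=\beta_X/(\sigma_X\cos\phi)$, we have
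$$S=\mu\sin\delta+\xi_S,\qquad T=\mu\cos\delta+\xi_T,\tag{1}$$
where $\xi_S$ and $\xi_T$ are independent $N(0,\rho)$ vectors. The null hypothesis is $\delta=0$. If $\theta$ and $\theta_0$ are bounded and $\sigma_X/\sigma_Y=\Theta(1)$, then $|\sin\delta|=\Theta(|\theta-\theta_0|)$.

### 2.2 Reference panel

**Assumption 2** (reference panel). *The genotype vectors $Z_1,\dots,Z_M$ are i.i.d. with mean zero and covariance $\rho$, and are independent of the summary data. For some $\kappa\ge1$ and all $v$, $\mathbb E(v'Z_1)^4\le\kappa\|v\|_\rho^4$.*

We call the panel *normal* if $Z_1\sim N(0,\rho)$. Theorems 1 and 3 use three disjoint groups of $m=\lfloor M/3\rfloor\ge1$ individuals. The averages of $Z_iZ_i'$ within these groups are denoted $\hat\rho_1,\hat\rho_2,\hat\rho_3$.

### 2.3 Weak genetic factors

Let $\ell_1\ge\dots\ge\ell_p$ be the eigenvalues of $\rho$. For $r\ge1$ and $K\ge1$, let $\mathcal F(r,K)$ be the set of pairs $(\rho,\mu)$ such that
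$$\ell_r\ge p/K,\qquad \ell_{r+1}\le K,\qquad p/K\le\|\mu\|^2\le Kp,\qquad \|\mu\|_\rho^2\le Kp.\tag{2}$$

This class contains the regime of PGNB's Theorem 2. There, $\rho=\Lambda\Sigma_F\Lambda'+\Psi$ has $r$ strong factors and weakly dependent errors, so that $\|\Psi\|_{op}=O(1)$. Also $p=\Theta(n)$, each entry of $\beta_X$ is of order $p^{-1/2}$, and $\Lambda'\beta_X=O(1)$. We read their condition $\Sigma_X,\Sigma_Y=\Theta(1/n)$ as $\sigma_X^2,\sigma_Y^2=\Theta(1/n)$, since $\rho$ has eigenvalues of order $p$. For bounded $\theta$, these conditions give (2), and the rates $p^{-1/2}$ and $n^{-1/2}$ coincide.

Let $V$ contain $r$ leading orthonormal eigenvectors of $\rho$. Let $\hat V$ be an orthonormal basis for estimated loadings that are independent of the summary data.

**Proposition 1** (power of factor-based tests). *Suppose that Assumption 1 holds, $(\rho,\mu)\in\mathcal F(r,K)$, $p\to\infty$, and $\|\hat V\hat V'-VV'\|_{op}\to0$ in probability. Any level-$\alpha$ test based on $(\hat V,\hat V'S,\hat V'T)$, even one that knows $\rho$, has power at most $\alpha+o(1)$, uniformly in $\delta$.*

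This covers all three of PGNB's tests. In their regime almost all of $\mu$ lies outside the factor space. A powerful test must therefore remove the factors and keep the remainder, even though the panel may be too small to estimate the loadings.

## 3 Conditional inference with unknown genetic correlations

### 3.1 Identification-robust tests without a factor model

Let $\Pi$ be a positive semidefinite matrix of rank at most $r$, computed from $T$ and the first two groups, with $T'\Pi T>0$ almost surely. Put $Q_S=S'\Pi S$, $Q_{ST}=S'\Pi T$ and $Q_T=T'\Pi T$, and define
$$\mathrm{AR}=Q_S,\qquad \mathrm{LM}=Q_{ST}^2/Q_T,\qquad \mathrm{CLR}=\tfrac12\Big\{Q_S-Q_T+\big[(Q_S-Q_T)^2+4Q_{ST}^2\big]^{1/2}\Big\}.$$
For loadings $\hat\Lambda$, the choice $\Pi=\hat\Lambda(\hat\Lambda'\hat\rho_1\hat\Lambda)^{-1}\hat\Lambda'$ gives PGNB's statistics with $\hat\rho_1$ in place of $\rho$.

Each test rejects when its statistic exceeds the $1-\alpha$ quantile obtained by replacing $S$ with a $N(0,\hat\rho_3)$ vector, holding $T$ and $\Pi$ fixed. If $\rho$ replaces both $\hat\rho_1$ and $\hat\rho_3$, these are PGNB's critical values.

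**Theorem 1** (identification-robust tests). *Under Assumptions 1 and 2 and $\mathcal H_0$, for all $p,r,\rho$ and $\mu$, each of the three tests satisfies*
$$|\mathbb P(\text{reject})-\alpha|\le C(\kappa r/m)^{1/5}.$$

The loadings need not be consistent, and they may be screened by any rule based on $T$.

### 3.2 An exact test with the smallest possible panel

Suppose $M\ge r+1$. Let $Y$ be the $(M+1)\times p$ matrix with rows $S',Z_1',\dots,Z_M'$, and let $\iota=(1,0,\dots,0)'\in\mathbb R^{M+1}$. Let $P$ project onto the orthogonal complement of the $r$ leading eigenvectors of $YY'$. Define
$$R=\frac{\iota'PYT}{\|P\iota\|\,\|PYT\|},\qquad t=\frac{R\sqrt{M-r}}{\sqrt{1-R^2}}.$$
Thus $t$ is the usual $t$-statistic for $\iota$ in the regression of the scores $YT$ on $\iota$ and the $r$ leading eigenvectors. The *pooled test* rejects when $|t|$ exceeds the $1-\alpha/2$ quantile of $t_{M-r}$. It does not reject if $R$ is undefined.

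**Theorem 2** (the exact panel size). *Suppose that Assumptions 1 and 2 hold with a normal panel.*

*(i) If $M\ge r+1$, the pooled test has level $\alpha$ for all $p,\rho$ and $\mu$. If also $\operatorname{rank}\rho>r$, then $t\sim t_{M-r}$ exactly under $\mathcal H_0$.*

*(ii) Fix $r$, $K$ and $M\ge r+1$. As $p\to\infty$, the power of the pooled test tends to one along every sequence with $(\rho,\mu)\in\mathcal F(r,K)$ and $\sqrt p\,|\sin\delta|\to\infty$.*

*(iii) Fix $r$, $K\ge5(r+1)$ and $M\le r$, and let $0<\eta_p=o(p^{-1/4})$. Every sequence of tests that has level $\alpha$ for all $\rho$ and $\mu$ satisfies*
$$\limsup_{p\to\infty}\ \inf\big\{\mathbb P(\text{reject}):(\rho,\mu)\in\mathcal F(r,K),\ \eta_p\le|\delta|\le\pi/4\big\}\le\alpha.$$

Part (ii) gives consistency whenever $\sqrt n\,|\theta-\theta_0|\to\infty$, in the regime of Proposition 1. This rate cannot be improved even if $\rho$ is known. Indeed, if $\ell_p$ is bounded away from zero, the law of $S$ is within $O(\sqrt p\,|\sin\delta|)$ of its null law in total variation.

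The scores $YT$ consist of a factor term of order $p$, a signal of order $p\delta$ in the first coordinate, and noise of order $\sqrt p$. Under local alternatives, the small matrix $YY'$ recovers the span of the factor *scores* to accuracy $p^{-1/2}$, although the loadings cannot be consistently estimated. Of the $M+1$ observations, $r$ are spent on the factors, one on the effect and one on the variance. Part (iii) shows that no test avoids this count.

### 3.3 Non-normal genotypes and arbitrary correlations

Normality is an idealisation for genotypes. We now drop it, together with the factor model. For a fixed $\lambda>0$, define a regularised inverse of $\rho$ and its estimate by
$$\Gamma=(\lambda^2I+\rho^2)^{-1}(\lambda I+\rho),$$
$$\hat\Gamma=\tfrac12(\lambda^2I+\hat\rho_1\hat\rho_2)^{-1}(\lambda I+\hat\rho_1)+\tfrac12(\lambda^2I+\hat\rho_2\hat\rho_1)^{-1}(\lambda I+\hat\rho_2).$$
Both are symmetric, and $(\rho+\lambda I)^{-1}\preceq\Gamma\preceq2(\rho+\lambda I)^{-1}$. Let $c$ and $z$ be the $1-\alpha/2$ quantiles of $t_m$ and $N(0,1)$.

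- The *cross-panel test* rejects if $|S'\hat\Gamma T|>c\|\hat\Gamma T\|_{\hat\rho_3}$.
- The *oracle test* knows $\rho$ and rejects if $|S'\Gamma T|>z\|\Gamma T\|_\rho$.

As $\lambda\to0$, the oracle test becomes Kleibergen's test with all variants as instruments. Put
$$a_j=\frac{\ell_j(\lambda+\ell_j)}{\lambda^2+\ell_j^2},\qquad a=\max_ja_j\le\frac{1+\sqrt2}{2},\qquad d=\sum_ja_j^2,\qquad \varepsilon=\frac{\kappa(1+d)}m.$$
Here $d$ is an effective number of instruments. Instrument strength is measured by $\mu'\Gamma\mu$, and $\|\Gamma\mu\|_\rho^2\le a\,\mu'\Gamma\mu$.

**Theorem 3** (matching known correlations). *Under Assumptions 1 and 2, the following hold for all $p,\rho$ and $\lambda$.*

*(i) Under $\mathcal H_0$, the cross-panel test satisfies $|\mathbb P(\text{reject})-\alpha|\le C\kappa/m$. It is exact for a normal panel.*

*(ii) At every $(\delta,\mu)$, the rejection probabilities of the cross-panel and oracle tests differ by at most $C\varepsilon^{1/5}$.*

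*(iii) The cross-panel test satisfies*
$$\mathbb P(\text{do not reject})\le C\varepsilon+\frac{C(d+\|\Gamma\mu\|_\rho^2)}{(\mu'\Gamma\mu)^2\sin^22\delta}.$$

*(iv) For any level-$\alpha$ test, even one that knows $\rho$, and any $\delta$ and $s>0$, there is a $\mu$ with $\mu'\Gamma\mu=s$ at which the power is at most $\alpha+\sqrt2\,|\sin\delta|\,s/\sqrt{d+as}$.*

By (iii) and (iv), the minimax detectable value of $|\delta|\le\pi/4$ over $\{\mu:\mu'\Gamma\mu\ge s\}$ is of order $\sqrt{d+as}/s$. The cross-panel test attains it once $\varepsilon$ is small.

Usual guarantees for the plug-in inverse $(\hat\rho+\lambda I)^{-1}$ require a sample larger than $\sum_j\ell_j/(\ell_j+\lambda)$; see Hsu, Kakade and Zhang (2014). In $\mathcal F(r,K)$ with $\lambda=\sqrt p$, that sum can be of order $\sqrt p$, while $d$ stays bounded.

**Corollary 1** (root-$n$ inference with a bounded panel). *Let Assumptions 1 and 2 hold, let $\lambda=\sqrt p$, and suppose that the last three conditions in (2) hold. For a constant $C_K$ depending only on $K$ and $\alpha$, the cross-panel test satisfies*
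$$\mathbb P(\text{do not reject})\le C_K(r+1)\Big\{\frac\kappa m+\frac1{p\sin^22\delta}\Big\}.$$

This test does not use $r$, and the factors may have any strength. By Theorem 2(iii), the order of the panel size in $r$ cannot be reduced. As with other score tests, the power guarantee vanishes at $|\delta|=\pi/2$. That alternative does not occur when $\theta_0=0$.

## 4 Conclusion

Under the conditions of PGNB's theorem, the information about the causal effect lies in the directions that factor instruments discard. It can be recovered at the parametric rate from a panel whose size does not grow with the number of variants. For normal panels, the smallest such size is $r+1$.

Our results concern valid instruments, standard errors that are proportional across the two studies, known allele frequencies, and an independent panel from the study population. PGNB allow the panel to overlap an association study, and they also treat screening on $\hat\beta_X$ itself. We do not cover these cases. The integer threshold is proved only for normal panels, and we have not evaluated the tests numerically.

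# Supplementary Material

## A Preparatory lemmata

### A.1 Standard facts

We write TV for total variation distance and KL for Kullback–Leibler divergence. Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use the following facts.

**(F1)** If $X$ is normal with mean $x$ and standard deviation $\sigma$, not both zero, then $\mathbb P\{|X|\le u(|x|+\sigma)\}\le Cu$ for $u>0$. For $u\le1/4$, this follows by bounding the density on the interval.

**(F2)** If $f$ is a non-zero polynomial of degree at most two in a standard normal vector, then $\mathbb P\{|f|\le u(\mathbb Ef^2)^{1/2}\}\le C\sqrt u$ (Carbery and Wright, 2001).

**(F3)** If $\psi$ is $L$-Lipschitz with $\psi(0)=0$, and the $\epsilon_i$ are independent random signs, then $\mathbb E\sup_x|\sum_i\epsilon_i\psi(x_i)|^2\le4L^2\,\mathbb E\sup_x|\sum_i\epsilon_ix_i|^2$. The suprema are over any bounded set of vectors (Ledoux and Talagrand, 1991, Theorem 4.12).

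**(F4)** In fixed dimension, a symmetric perturbation $E$ of a symmetric matrix changes the projection onto its $r$ leading eigenvectors by $O(\|E\|_{op}/g)$. Here $g$ is the gap between its $r$-th and $(r+1)$-th eigenvalues (Davis and Kahan, 1970).

**(F5)** By Assumption 2 and the Cauchy–Schwarz inequality, $\mathbb E\|H_1Z_1\|^2\|H_2Z_1\|^2\le\kappa\operatorname{tr}(H_1\rho H_1')\operatorname{tr}(H_2\rho H_2')$ for fixed matrices $H_1,H_2$. By Chebyshev's inequality, $\mathbb P(\|v\|_{\hat\rho_i}>2\|v\|_\rho)\le\kappa/m$ for fixed $v$.

### A.2 One sample covariance matrix

Let $\hat\rho$ be one of the $\hat\rho_i$, and let $H$ be a fixed positive semidefinite matrix. Put $G=H\rho H$, $\hat G=H\hat\rho H$ and $\tau=\operatorname{tr}G(I+G)^{-1}$.

**Lemma 1.** *With probability at least $1-C\kappa\tau/m$, we have $I+\hat G\succeq(I+G)/2$.*

*Proof.* Let $\mathcal U=\{u:u'(I+G)u=1\}$ and $\psi(x)=\min(x^2,\kappa)$. Since $x^2-\psi(x)\le x^4/(4\kappa)$, we have $\mathbb E\psi(u'HZ_1)\ge u'Gu-1/4$ on $\mathcal U$. Hence $u'(I+\hat G)u\ge3/4-\Xi$ on $\mathcal U$, where
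$$\Xi=\sup_{u\in\mathcal U}\Big|\frac1m\sum_i\psi(u'HZ_i)-\mathbb E\psi(u'HZ_1)\Big|.$$
The function $\psi$ is $2\sqrt\kappa$-Lipschitz. Symmetrisation and (F3) give
$$\mathbb E\Xi^2\le64\kappa\,\mathbb E\Big\|\frac1m\sum_i\epsilon_i(I+G)^{-1/2}HZ_i\Big\|^2=\frac{64\kappa\tau}m.$$
Apply Markov's inequality to the event $\Xi>1/4$. $\square$

**Lemma 2.** *For fixed $y$, let $u=(I+\hat G)^{-1}H(\hat\rho-\rho)y$. For $0<\gamma\le1$, with probability at least $1-C\kappa\tau/(m\gamma^2)$, both $\|u\|_{I+G}$ and $\|u\|_{I+\hat G}$ are at most $\gamma\|y\|_\rho$.*

*Proof.* Put $b=H(\hat\rho-\rho)y$. On the event of Lemma 1,
$$\|u\|_{I+G}^2\le2\|u\|_{I+\hat G}^2=2b'(I+\hat G)^{-1}b\le4b'(I+G)^{-1}b.$$
The vector $b$ is an average of $m$ centred i.i.d. terms, so (F5) gives $\mathbb E\,b'(I+G)^{-1}b\le\kappa\tau\|y\|_\rho^2/m$. Apply Markov's inequality. $\square$

### A.3 The cross-panel inverse

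**Lemma 3.** *For fixed $x,y$ and $0<\gamma\le1$, with probability at least $1-C\varepsilon/\gamma^2$,*
$$\|(\hat\Gamma-\Gamma)x\|_\rho\le\gamma\|\Gamma x\|_\rho,\qquad |y'(\hat\Gamma-\Gamma)x|\le\gamma\|\Gamma x\|_\rho\|\Gamma y\|_\rho.$$

*Proof.* Divide the genotypes by $\sqrt\lambda$, so that $\lambda=1$. This changes neither the claim nor $d$, and the proof does not use the unit diagonal of $\rho$. Write $A=\hat\rho_1$ and $B=\hat\rho_2$. Call an event *likely* if it fails with probability at most $C\varepsilon/\gamma^2$.

The eigenvalues of $AB$ are non-negative. So for fixed $x_1,x_2$, the system
$$w-Av=x_1,\qquad v+Bw=x_2\tag{S.1}$$
has a unique solution, with $w=(I+AB)^{-1}(x_1+Ax_2)$. Let $(w_0,v_0)$ be the solution when $A=B=\rho$, and put $N^2=\|w_0\|_\rho^2+\|v_0\|_\rho^2$. We pass from $w_0$ to $w$ through $w_1=(I+A\rho)^{-1}(x_1+Ax_2)$.

*Step 1: from $w_0$ to $w_1$.* We have $(I+A\rho)(w_1-w_0)=(A-\rho)v_0$, and so
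$$\rho^{1/2}(w_1-w_0)=(I+\rho^{1/2}A\rho^{1/2})^{-1}\rho^{1/2}(A-\rho)v_0.$$
Apply Lemma 2 with $H=\rho^{1/2}$, for which $\tau=\operatorname{tr}\rho^2(I+\rho^2)^{-1}\le d$. It is likely that $\|w_1-w_0\|_\rho\le\gamma N$. Since $B$ is independent of $w_1$, (F5) shows that $\|w_1-w_0\|_B\le2\gamma N$ is also likely.

*Step 2: from $w_1$ to $w$.* We have $(I+AB)(w-w_1)=-A(B-\rho)w_1$, and so
$$w-w_1=-A^{1/2}(I+A^{1/2}BA^{1/2})^{-1}A^{1/2}(B-\rho)w_1.$$
Condition on $A$ and apply Lemma 2 with $H=A^{1/2}$. Now $\tau=\operatorname{tr}f(\rho^{1/2}A\rho^{1/2})$, where $f(u)=u/(1+u)$. This trace is concave in $A$, so $\mathbb E\tau\le\operatorname{tr}f(\rho^2)\le d$. After averaging over $A$, it is likely that $\|w-w_1\|_\rho$ and $\|w-w_1\|_B$ are at most $\gamma\|w_1\|_\rho\le2\gamma N$.

The pair $(v,-w)$ solves (S.1) with $(A,B,x_1,x_2)$ replaced by $(B,A,x_2,-x_1)$. Applying both steps to it as well, it is likely that
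$$\|w-w_0\|_\rho+\|w-w_0\|_B+\|v-v_0\|_\rho+\|v-v_0\|_A\le C\gamma N.\tag{S.2}$$

*Step 3: linear functionals.* Write (S.1) as $w-\rho v=x_1+(A-\rho)v$ and $v+\rho w=x_2-(B-\rho)w$. With $y_1=(I+\rho^2)^{-1}y$ and $y_2=\rho y_1$, this gives
$$y'(w-w_0)=y_1'(A-\rho)v-y_2'(B-\rho)w.$$
Both $\|y_1\|_\rho$ and $\|y_2\|_\rho$ are at most $\|\Gamma y\|_\rho$. Moreover,
$$|y_1'(A-\rho)v|\le|y_1'(A-\rho)v_0|+\|y_1\|_A\|v-v_0\|_A+\|y_1\|_\rho\|v-v_0\|_\rho.$$
The first term on the right has second moment at most $\kappa\|y_1\|_\rho^2N^2/m$. The others are controlled by (F5) and (S.2). The term $y_2'(B-\rho)w$ is bounded in the same way. Thus $|y'(w-w_0)|\le C\gamma N\|\Gamma y\|_\rho$ is likely.

Finally, take $x_1=x_2=x$. Then $w_0=\Gamma x$ and $v_0=(I+\rho^2)^{-1}(I-\rho)x$, so $N\le\sqrt2\|\Gamma x\|_\rho$. The vector $\hat\Gamma x$ is the average of $w$ and its counterpart with $A$ and $B$ exchanged. Rescaling $\gamma$ by a constant completes the proof. $\square$

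## B Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** We have $\|V'\mu\|^2\le\|\mu\|_\rho^2/\ell_r\le K^2$. Hence $\|\hat V'\mu\|\le K+\|\hat V\hat V'-VV'\|_{op}\|\mu\|=o_P(\sqrt p)$. Also $\hat V'\rho\hat V\succeq\ell_r\hat V'VV'\hat V\succeq(1-o_P(1))(p/K)I$.

Compare $(\delta,\mu)$ with the null point $(0,\mu\cos\delta)$, under which $T$ has the same law. Given $\hat V$, the KL divergence between the two laws of $\hat V'S$ is at most $\frac12\mu'\hat V(\hat V'\rho\hat V)^{-1}\hat V'\mu=o_P(1)$. Pinsker's inequality and bounded convergence give the result. $\square$

**Proof of Theorem 1.** Condition on $T$ and the first two groups. For $x>0$, the event that a statistic is at most $x$ has the form $\{S'JS\le x_*\}$, where $J\succeq0$ has rank at most $r$ and $T'JT>0$. This is clear for AR and LM. The statistic CLR is the larger root of $u^2-(Q_S-Q_T)u-Q_{ST}^2$, whose other root is non-positive. Therefore
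$$\mathrm{CLR}\le x\iff S'(\Pi+\Pi TT'\Pi/x)S\le x+Q_T.$$

Let $H$ and $\hat H$ be the distribution functions of the statistic when $S$ is drawn from $N(0,\rho)$ and from $N(0,\hat\rho_3)$. Since $T$ lies in the range of $\rho$, the matrix $\Omega=J^{1/2}\rho J^{1/2}$ is non-zero and $Q_{ST}$ is non-degenerate. So $H$ is continuous, with $H(0)=0$.

Fix $x>0$, put $\hat\Omega=J^{1/2}\hat\rho_3J^{1/2}$, and let $g$ be an independent standard normal vector. Then $H(x)=\mathbb P(g'\Omega g\le x_*)$ and $\hat H(x)=\mathbb P(g'\hat\Omega g\le x_*\mid\hat\rho_3)$. Define
$$\Delta^2=\frac{\mathbb E[\{g'(\hat\Omega-\Omega)g\}^2\mid\hat\rho_3]}{\|\Omega\|_F^2}=\frac{2\|\hat\Omega-\Omega\|_F^2+\{\operatorname{tr}(\hat\Omega-\Omega)\}^2}{\|\Omega\|_F^2}.$$
By (F5), $\mathbb E\Delta^2\le3\kappa(\operatorname{tr}\Omega)^2/(m\|\Omega\|_F^2)\le3\kappa r/m$.

The variance of $g'\Omega g$ is $2\|\Omega\|_F^2$. By (F2) and Markov's inequality, $|\hat H(x)-H(x)|\le C\sqrt b+\Delta^2/b^2$ for every $b>0$. Choosing $C\sqrt b=u/2$ yields
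$$\mathbb P\{|\hat H(x)-H(x)|\ge u\}\le C\kappa r/(mu^5).\tag{S.3}$$

Let $\hat x=\inf\{x:\hat H(x)\ge1-\alpha\}$ be the critical value. Given $\hat\rho_3$, the rejection probability is $1-H(\hat x)$. Suppose $H(\hat x)>1-\alpha+u$. Then a fixed point $x_+$ with $H(x_+)=1-\alpha+u$ lies below $\hat x$, so $\hat H(x_+)<1-\alpha$. Similarly, $H(\hat x)<1-\alpha-u$ implies $\hat H(x_-)\ge1-\alpha$ at a fixed point with $H(x_-)=1-\alpha-u$. By (S.3),
$$\mathbb P\{|H(\hat x)-(1-\alpha)|>u\}\le\min\{1,C\kappa r/(mu^5)\}.$$
Integrating over $u>0$ proves the theorem. $\square$

## C Proof of Theorem 2: the exact panel size

### C.1 Part (i)

If $\operatorname{rank}\rho\le r$, then $PY=0$ and the test never rejects. Otherwise $Y$ has rank greater than $r$, and its non-zero singular values are distinct almost surely. So $P$ is well defined and $PY\ne0$. Since $T$ is independent of $Y$ and has a density on the range of $\rho$, also $PYT\neq0$ almost surely.

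Under $\mathcal H_0$ the rows of $Y$ are i.i.d. $N(0,\rho)$. Hence $(OY,T)$ has the law of $(Y,T)$ for an independent, uniformly distributed orthogonal matrix $O$. Replacing $Y$ by $OY$ in $R$ is the same as replacing $\iota$ by $O'\iota$.

Given $(Y,T)$, the direction of $PO'\iota$ is uniform in the range of $P$, which has dimension $M+1-r\ge2$. Thus $R$ is distributed as one coordinate of a uniform unit vector in that dimension. This is equivalent to $t\sim t_{M-r}$. $\square$

### C.2 Part (ii)

We show that $R^2\to1$ in probability. Put
$$L=\frac{\operatorname{diag}(\ell_1,\dots,\ell_r)}p,\qquad \omega=\frac{\|\mu\|^2\sin^2\delta}p,\qquad \zeta=\frac{\|\mu\|^2\sin\delta\cos\delta}p.$$
It is enough to consider subsequences along which $L\to L_\infty\succ0$, $\omega\to\omega_\infty$, and $\cos\delta$ converges.

*Expansion.* Let $\Psi=\rho-pVLV'$, so that $\Psi V=0$ and $\operatorname{tr}\Psi^2\le K^2p$. We can write
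$$Y=\sin\delta\;\iota\mu'+\sqrt p\,FL^{1/2}V'+E,\qquad T=\mu\cos\delta+\sqrt p\,VL^{1/2}f+e.$$
Here $F$ is $(M+1)\times r$ and $f$ is $r\times1$, with standard normal entries that we take to be the same for all $p$. The rows of $E$ and the vector $e$ are $N(0,\Psi)$, and all these variables are independent.

The entries of $EE'-(\operatorname{tr}\Psi)I$ and of $Ee$ have mean zero and variance at most $2K^2p$. The inner product of $\mu$ with a $N(0,\rho)$ vector has variance at most $Kp$. Therefore, with $G=FLF'+\omega\iota\iota'$,
$$\frac{YY'-(\operatorname{tr}\Psi)I}p=G+O_P(p^{-1/2}),\qquad \frac{YT}p=FLf+\zeta\iota+O_P(p^{-1/2}).\tag{S.4}$$

*The limiting eigenvectors.* Let $\mathcal V$ be the span of $\iota$ and the columns of $F$. It has dimension $r+1$ almost surely. Both $G$ and its limit $G_\infty$ are positive semidefinite, preserve $\mathcal V$, and vanish on $\mathcal V^\perp$.

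Almost surely, $FL_\infty F'$ has distinct eigenvalues on $\mathcal V$, and none of its eigenvectors in $\mathcal V$ is orthogonal to $\iota$. For the positive eigenvalues the latter follows from rotation invariance. For the zero eigenvalue it holds because $\iota$ is outside the column space of $F$.

An eigenvector of $G_\infty$ in $\mathcal V$ that is orthogonal to $\iota$ would also be an eigenvector of $FL_\infty F'$. So there is none. It follows that the eigenvalues of $G_\infty$ on $\mathcal V$ are simple, since an eigenspace of dimension two would contain such a vector. In particular, the $r$-th and $(r+1)$-th eigenvalues of $G_\infty$ differ.

Let $q$ be a unit eigenvector for the smallest eigenvalue of $G$ on $\mathcal V$. With a suitable sign, $q\to q_\infty$ almost surely, and $q_\infty'\iota\ne0$. If $\omega_\infty>0$, then also $F'q_\infty\ne0$. Otherwise $G_\infty q_\infty$ would be a non-zero multiple of $\iota$. This would force $q_\infty=\pm\iota$ and $F'\iota=0$, which has probability zero.

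*The statistic.* Let $P_\perp$ project onto $\mathcal V^\perp$. By (F4) and (S.4), $P=qq'+P_\perp+O_P(p^{-1/2})$. Hence
$$P\iota=(q'\iota)q+O_P(p^{-1/2}),\qquad PYT/p=\chi q+O_P(p^{-1/2}),$$
where $\chi=q'FLf+\zeta q'\iota$. Given $F$, the variable $\chi$ is normal with mean $\zeta q'\iota$ and standard deviation $\|LF'q\|$.

If $\cos\delta$ has a non-zero limit, then $\sqrt p\,|\zeta|\to\infty$. If not, then $\omega_\infty>0$ and the standard deviation has a positive limit. In both cases (F1) gives $\sqrt p\,|\chi|\to\infty$ in probability. So $P\iota$ and $PYT$ both become parallel to $q$, and $R^2\to1$. $\square$

### C.3 Part (iii)

A test may ignore individuals, so take $M=r$. We construct priors on the null and on the alternative whose mixture laws are within $o(1)$ in total variation.

*Correlation matrices.* Form $r+1$ blocks of $k=\lfloor p/(r+1)\rfloor$ variants. Any remaining variants are independent of the rest and have zero entries in $\mu$. For $u\in\mathbb R^r$ and $\omega\ge0$ with $\|u\|^2+\omega^2<1$, let $\rho(u,\omega)$ be the correlation matrix of the following vector. All variants in block $i\le r$ equal $g_i$, and variant $j$ of the last block equals
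$$u'g+\omega h+(1-\|u\|^2-\omega^2)^{1/2}e_j.$$
Here the $g_i$, $h$ and the $e_j$ are independent standard normal variables.

*Priors.* Put $\eta=3\eta_p$. Choose $b\to\infty$ and $U=o(p^{-1/4})$ such that $b\eta/U\to0$. Independently, draw $u$ uniformly from $[-U,U]^r$, draw $x$ uniformly from $[1,2]$, and draw $\log\omega$ uniformly from $[\log\eta,\log(b\eta)]$. Let $y=\pm\omega$, with an independent random sign.

- Under the null, $\rho=\rho(u,\omega)$, and $\mu$ equals $x$ on the last block and zero elsewhere.
- Under the alternative, $\rho=\rho(u,0)$, $\tan\delta=y/x$ and $\mu=\sqrt{x^2+y^2}\,\nu$. The vector $\nu$ equals $-u_i/(1+\|u\|^2)$ on block $i\le r$, and $1/(1+\|u\|^2)$ on the last block.

In both cases $\mu$ lies in the range of $\rho$. Under the alternative, $\rho=\Lambda\Lambda'+\Psi$ with $\Lambda'\Lambda=k(I+uu')$, $0\preceq\Psi\preceq I$ and $\Lambda'\mu=0$. For large $p$ we therefore have $\ell_r\ge k$, $\ell_{r+1}\le1$, $k/2\le\|\mu\|^2\le5k$ and $\|\mu\|_\rho^2\le5k$. So $(\rho,\mu)\in\mathcal F(r,K)$ and $\eta_p\le|\delta|\le\pi/4$.

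*Reduction.* Stack $T,S,Z_1,\dots,Z_r$ as rows, and let $\iota_T,\iota_S\in\mathbb R^{r+2}$ indicate the first two. The first $r$ blocks give an $(r+2)\times r$ matrix $G$. Each column of the last block is a common vector $v\in\mathbb R^{r+2}$ plus independent normal noise of variance $1-O(U^2)$.

Changing that variance to one costs $O(kU^4)=o(1)$ in KL divergence. After this change, the data are generated from $(G,v)$ by a rule that does not involve the parameters. It therefore suffices to compare the laws of $(G,v)$.

Under the null, $G$ is standard normal and
$$v=Gu+x\iota_T+\omega N,$$
where $N$ is an independent standard normal vector. Under the alternative, $G$ is a standard normal matrix shifted by $-(x\iota_T+y\iota_S)u'/(1+\|u\|^2)$, and substitution gives
$$v=Gu+x\iota_T+y\iota_S.$$
The shift is $O(U)$. At a cost of $o(1)$ in TV, we may take $G$ to be standard normal and independent of the parameters under both hypotheses.

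*Comparison.* The square matrix $[G,\iota_T,\iota_S]$ is invertible almost surely. In the basis given by its columns, $v$ has coordinates $(u,x,y)$ under the alternative. Under the null it has coordinates
$$(u+\omega N_1,\ x+\omega N_2,\ \omega N_3),$$
where $(N_1,N_2,N_3)$ are the coordinates of $N$. The law of $(G,N_1,N_2,N_3)$ does not depend on $p$. Given $G$, the scalar $N_3$ is centred normal with positive variance.

Condition on $(G,N,\omega)$. Since $\omega/U\le b\eta/U\to0$, the shift $\omega(N_1,N_2)$ changes the uniform law of $(u,x)$ by $o(1)$ in TV. By bounded convergence, we may replace the null coordinates by $(u,x,\omega N_3)$.

Now condition on $(G,|N_3|)$. Both $\omega N_3$ and $y$ have random signs. The logarithms of their absolute values are uniform on intervals of length $\log b$, offset by $\log|N_3|$. The remaining TV distance is therefore at most $\mathbb E\min\{1,|\log|N_3||/\log b\}\to0$.

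A level-$\alpha$ test thus has average power at most $\alpha+o(1)$ under the alternative prior. Its infimum power is no larger. $\square$

## D Proof of Theorem 3: matching known correlations

Put $w=\hat\Gamma T$. The range of $\rho$ contains $T$ and the $Z_i$, and is preserved by $\hat\Gamma$. On this range $\hat\Gamma$ has positive trace, because $(\lambda^2I+AB)^{-1}$ has positive eigenvalues and $(\lambda^2I+AB)^{-1}A\succeq0$ whenever $A,B\succeq0$. Since $T$ has a density there, $\|w\|_\rho>0$ almost surely.

Condition on $T$ and the first two groups. The test rejects when $|N+\eta|>c\sqrt W$, where
$$N=\frac{\xi_S'w}{\|w\|_\rho}\sim N(0,1),\qquad \eta=\frac{\mu'w\,\sin\delta}{\|w\|_\rho},\qquad W=\frac{\|w\|_{\hat\rho_3}^2}{\|w\|_\rho^2}.$$
The variables $N$ and $W$ are independent, with $\mathbb EW=1$ and $\mathbb E(W-1)^2\le\kappa/m$.

**Part (i).** Here $\eta=0$. For a normal panel $mW\sim\chi_m^2$, so the test is exact.

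In general, put $h(v)=\mathbb P(N^2>c^2v)$. The functions $h$, $vh'(v)$ and $v^2h''(v)$ are bounded uniformly in $c$. Hence $|h(v)-h(1)-h'(1)(v-1)|\le C(v-1)^2$ for all $v\ge0$, by Taylor's theorem when $v\ge1/2$ and by boundedness otherwise. Thus $|\mathbb Eh(W)-h(1)|\le C\kappa/m$. The same bound for a normal panel gives $|\alpha-h(1)|\le C/m$, and the claim follows.

**Part (ii).** Let $\pi(\eta)=\mathbb P(|N+\eta|>z)$. Since $\mathbb E|c\sqrt W-z|\le C\sqrt{\kappa/m}$, the cross-panel power is within $C\sqrt\varepsilon$ of $\mathbb E\pi(\eta)$. The oracle power is $\mathbb E\pi(\eta_0)$, where $\eta_0=\mu'\Gamma T\sin\delta/\|\Gamma T\|_\rho$.

We may assume that $\mu\sin\delta\neq0$ and that $u=\varepsilon^{1/5}$ is small. Put $\gamma=u^2$, so that $\varepsilon/\gamma^2=u$. Each of the following inequalities fails with probability at most $Cu$:
$$\|(\hat\Gamma-\Gamma)T\|_\rho\le\gamma\|\Gamma T\|_\rho,\qquad |\mu'(\hat\Gamma-\Gamma)\mu|\le\gamma\|\Gamma\mu\|_\rho^2,$$
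$$|\xi_T'(\hat\Gamma-\Gamma)\mu|\le\gamma\|\Gamma\mu\|_\rho,\qquad |\mu'\Gamma T|\ge u\big(|\cos\delta|\,\mu'\Gamma\mu+\|\Gamma\mu\|_\rho\big).$$
The first two follow from Lemma 3, as $T$ is independent of the panel. The fourth follows from (F1). The left side of the third is distributed as $\|(\hat\Gamma-\Gamma)\mu\|_\rho|N_*|$, with $N_*$ an independent standard normal variable. Given $N_*$, apply Lemma 3 with $\min(1,\gamma/|N_*|)$ in place of $\gamma$. The failure probability is then at most $C\varepsilon\,\mathbb E(1+N_*^2)/\gamma^2\le Cu$.

Suppose that all four hold. Since $\hat\Gamma$ is symmetric and $\|\Gamma\mu\|_\rho^2\le2\mu'\Gamma\mu$, we obtain $|\mu'(\hat\Gamma-\Gamma)T|\le2u|\mu'\Gamma T|$. Therefore $|\eta/\eta_0-1|\le Cu$. The function $\eta\pi'(\eta)$ is bounded, so $|\pi(\eta)-\pi(\eta_0)|\le Cu$. Taking expectations proves the claim.

**Part (iii).** Let $s=\mu'\Gamma\mu$. By Lemma 3 with $\gamma=1/3$, with probability at least $1-C\varepsilon$,
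$$\mu'\hat\Gamma\mu\ge s/2,\qquad \|\hat\Gamma\mu\|_\rho\le2\|\Gamma\mu\|_\rho,\qquad \|w\|_\rho\le2\|\Gamma T\|_\rho.$$
By (1), $S'w=\mu'\hat\Gamma\mu\sin\delta\cos\delta+\xi_T'\hat\Gamma\mu\sin\delta+\xi_S'w$. On the event above, failure to reject implies
$$\tfrac14s|\sin2\delta|\le|\xi_T'\hat\Gamma\mu|+|\xi_S'w|+c\|w\|_{\hat\rho_3}.$$
Restricted to that event, the three terms have second moments at most $4\|\Gamma\mu\|_\rho^2$, $4\mathbb E\|\Gamma T\|_\rho^2$ and $4c^2\mathbb E\|\Gamma T\|_\rho^2$. Also $\mathbb E\|\Gamma T\|_\rho^2\le d+\|\Gamma\mu\|_\rho^2$ and $c\le C$. Markov's inequality gives the result.

**Part (iv).** Use an eigenbasis of the range of $\rho$, and divide coordinate $j$ by $\sqrt{\ell_j}$. Then $S$ and $T$ have identity covariance, and $\mu$ becomes a vector $\nu$ with $\mu'\Gamma\mu=\sum_ja_j\nu_j^2$. We compare each alternative $(\delta,\nu)$ with the null point $(0,\nu\cos\delta)$. The laws of $T$ and of the panel are the same under both.

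First, put all of $\nu$ on a coordinate with $a_j=a$, so that $\nu_j^2=s/a$. Pinsker's inequality bounds the power by $\alpha+\frac12|\sin\delta|\sqrt{s/a}$.

Secondly, take $\nu_j=\pm\sqrt{sa_j/d}$ with independent random signs. Then $\mu'\Gamma\mu=s$ and $\sum_j\nu_j^4=s^2/d$. Put $b_j=|\nu_j\sin\delta|$ and $c_j=|\nu_j\cos\delta|$. Given $T_j$, the conditional mean of the $j$-th sign has absolute value $k_j=|\tanh(c_jT_j)|$, and
$$\mathbb Ek_j^2\le\min\{1,c_j^2(1+c_j^2)\}\le2c_j^2.$$
The conditional likelihood ratio of $S_j$ has null second moment $\cosh b_j^2+k_j^2\sinh b_j^2$. The logarithm of this moment bounds the conditional KL divergence, and is at most $b_j^4/2+k_j^2b_j^2$. Hence
$$\mathrm{KL}\le\sum_j\big(b_j^4/2+2b_j^2c_j^2\big)\le\frac{2s^2\sin^2\delta}d.$$
Some choice of signs therefore has power at most $\alpha+|\sin\delta|\,s/\sqrt d$. Taking the smaller of the two bounds proves the claim. $\square$

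**Proof of Corollary 1.** We have $a_j^2\le\frac32\min(1,\ell_j^2/\lambda^2)$ and $\|\Gamma\|_{op}^2\le3/(2\lambda^2)$. With $\lambda=\sqrt p$, this gives $d\le\frac32(r+K^2)$ and $\|\Gamma\mu\|_\rho^2\le\frac32K$. By the Cauchy–Schwarz inequality,
$$\mu'\Gamma\mu\ge\mu'(\rho+\lambda I)^{-1}\mu\ge\frac{\|\mu\|^4}{\|\mu\|_\rho^2+\lambda\|\mu\|^2}\ge\frac{\sqrt p}{2K^3}.$$
Substitute these bounds in Theorem 3(iii). $\square$
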